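# Exact and rate-optimal inference for autoregressive models under heteroscedasticity of unknown form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a confidence region for the AR($p$) model that has at least nominal coverage at every sample size, assuming only that the errors have conditional median zero. We then determine what this guarantee costs. First, the region has the smallest possible order in every direction, with no logarithmic loss, uniformly over driftless models with stable, unit or nearly unit roots. This holds under two-sided bounds on the conditional error law near zero and Feller-type tail and centering conditions, which allow any tail index. Second, for stable roots and rescaled ergodic errors with a regular conditional density, a logarithmic moment gives diameter $O_p(n^{-1/2})$. Third, if these errors have finite variance, we obtain an exact interval for any linear combination of the slopes. It is asymptotically within any prescribed factor of the least absolute deviations Wald interval for constant scale. For a location parameter, we show that no exact interval can approach the adaptive Wald interval for every scale function.

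## 1. Introduction

Let $y_{1-p},\dots,y_n$ be observed from the autoregressive (AR) model
$$
y_t=\mu_0+\phi_{10}y_{t-1}+\cdots+\phi_{p0}y_{t-p}+\varepsilon_t=\theta_0'x_t+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}
$$
where $x_t=(1,y_{t-1},\dots,y_{t-p})'$. The parameter is identified by
$$
E[\operatorname{sgn}(\varepsilon_t)\mid\mathcal F_{t-1}]=0, \tag{1.2}
$$
where $\mathcal F_{t-1}$ is the information available before time $t$. Condition (1.2) leaves the volatility, the tails and the roots unrestricted.

Zhu (2018) developed inference for (1.1)–(1.2) from the weighted least absolute deviations estimator (LADE) and its adaptive version (ALADE). That theory is asymptotic. It requires stable roots, a deterministic scale function, mixing and more than two moments, and it leaves open the case of non-stationary errors with infinite variance.

Outside that setting the convergence rate itself is unknown. For i.i.d. errors with tail index $\kappa<2$, the LADE has error of order about $n^{-1/\kappa}$ (Davis, Knight and Liu, 1992), or $n^{-1/2-1/\kappa}$ at a unit root (Knight, 1989). For heavy-tailed GARCH errors it can be slower than $n^{-1/2}$ (Zhu and Ling, 2015). Self-weighting (Ling, 2005) restores a normal limit but gives up the faster rates. Procedures that are uniform in the persistence are asymptotic and assume finite variance; see Mikusheva (2007), Andrews and Guggenberger (2014), and Andrews, Li and Zheng (2026).

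Finite-sample methods have other limitations. The exact sign tests of Coudin and Dufour (2009) and Chernozhukov, Hansen and Jansson (2009) condition on the regressors, which is not possible in (1.1). Tests built from signs alone allow feedback but discard the magnitudes of the regressors (Campbell and Dufour, 1995; Boldin, Simonova and Tyurin, 1997). Sign-flipping regions need symmetric errors (Csáji, Campi and Weyer, 2015; Zinovev, 2026). The ellipsoids of Abbasi-Yadkori, Pál and Szepesvári (2011) need sub-Gaussian errors with a known scale bound.

Call a procedure *exact* if its coverage is at least nominal for every $n$ and every process satisfying (1.1)–(1.2). This paper gives an exact region that adapts to the unknown rate. First, under Assumptions 3.1–3.3, it lies in a constant multiple of an explicit ellipsoid. The constant is uniform over stable, unit and nearly unit roots of any multiplicity, and over light and heavy tails. If the conditional densities are also bounded, no exact region is of smaller order in any direction. Second, the same region has the root-$n$ rate for the ergodic errors of Assumption 3.4, including infinite-variance GARCH. Third, when these errors have finite variance, a refinement for the slopes comes within any prescribed factor of a Wald interval. Under an orthogonality condition implied by symmetry, this is the Wald interval of the ALADE. For a location parameter the corresponding statement is false. To our knowledge, no earlier procedure combines exactness under (1.2) with these rate and efficiency properties.

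Several ingredients are known. Mixtures of test martingales go back to Robbins (1970); see Waudby-Smith and Ramdas (2024) for their betting form. Smoothing over a ball follows the PAC-Bayesian method of Audibert and Catoni (2011). Our bound on the regressors combines an extrapolation inequality of Turán (1984) type with a block small-ball argument related to Simchowitz et al. (2018). Intersecting a preliminary region with an orthogonal score test follows Berger and Boos (1994) and Chaudhuri and Zivot (2011). The main new steps are a bound on the clipped information that is uniform in the roots and tails, and a sequential matching that makes the LAD score exactly pivotal without changing its limit.

Section 2 defines the region, and Section 3 studies its size. Section 4 gives the interval for the slopes and the negative result for location. Section 5 concludes. All proofs are in the Appendix.

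Throughout, $d=p+1$, $|\cdot|$ is the Euclidean norm, $I(\cdot)$ is the indicator function, $\chi(x)=\max\{-1,\min(1,x)\}$, and
$$
s_t(\theta)=\operatorname{sgn}(y_t-\theta'x_t).
$$
A supremum over an empty region is zero. We take $p\ge1$ except in Theorem 4.3.

## 2. The exact confidence region

Coverage rests on one assumption.

**Assumption 2.1.** The series is adapted to a filtration $\{\mathcal F_t\}_{t\ge0}$, the initial values are $\mathcal F_0$-measurable, and (1.1)–(1.2) hold.

Let $w_t>0$ be a function of the observations before time $t$. Put
$$
m=\lfloor n/2\rfloor,\qquad G=\sum_{t\le m}w_t^{-2}x_tx_t',\qquad \xi_t=G^{-1/2}x_t/w_t .
$$
Let $\pi$ be the density on $\mathbb R^d$ proportional to $(1+|v|)^{-d-1}$, and define
$$
\mathcal E_w(\theta)=2\int_0^{1/2}\!\!\int_{\mathbb R^d}\prod_{t=m+1}^n\{1+\lambda\,\chi(v'\xi_t)\,s_t(\theta)\}\,\pi(v)\,dv\,d\lambda . \tag{2.1}
$$
Set $\mathcal E_w\equiv1$ if $G$ is singular. Write $\mathcal E_1$ for the choice $w_t=1$ and $\mathcal E_2$ for the self-weight $w_t=|x_t|$. Our region is
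$$
\mathcal C_n(\alpha)=\{\theta\in\mathbb R^d:\ \mathcal E_1(\theta)+\mathcal E_2(\theta)<2/\alpha\}. \tag{2.2}
$$

**Theorem 2.1.** *Suppose Assumption 2.1 holds. Then $P\{\theta_0\in\mathcal C_n(\alpha)\}\ge1-\alpha$ for every $n$ and every $\alpha\in(0,1)$.*

**Remark 1.** Rejecting a linear hypothesis when it does not meet $\mathcal C_n(\alpha)$ gives a finite-sample counterpart of the Wald test. Explosive roots, arbitrary initial values and volatility breaks triggered by past data are all allowed.

The next theorem describes which parameters the region excludes. Fix either of the two weights, and define
$$
F_t(x)=\min_{\pm}P(0<\pm\varepsilon_t<w_tx\mid\mathcal F_{t-1}),\qquad \Lambda=\sum_{t>m}|\xi_t|^2,
$$
$$
J(v)=\sum_{t>m}\chi(v'\xi_t)^2,\qquad b_t(v)=\chi\{(|v'\xi_t|-3|\xi_t|)_+\}.
$$

**Theorem 2.2.** *Suppose Assumption 2.1 holds, and fix $\lambda\in(0,1/4]$ and $\beta\in(0,1)$. Outside an event of probability at most $2\beta$, the following holds whenever $G$ is nonsingular. For all $\theta\in\mathcal C_n(\alpha)$ and all $v=\varsigma G^{1/2}(\theta_0-\theta)$ with $0<\varsigma\le1$,*
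$$
\sum_{t>m}b_t(v)F_t\{b_t(v)\}\le6\lambda\{J(v)+\Lambda\}+\frac{C_d}{\lambda}\log\frac{2+|v|}{\alpha\beta\lambda}, \tag{2.3}
$$
*where $C_d$ depends only on $d$.*

Since $|\chi(v'\xi_t)|\le b_t(v)+3|\xi_t|$, we have
$$
b_t(v)^2\ge\tfrac12\chi(v'\xi_t)^2-9|\xi_t|^2. \tag{2.4}
$$
Thus, if $F_t(x)$ is at least a multiple of $x$ on $(0,1]$, (2.3) bounds the clipped information $J(v)$ in terms of $\Lambda$ and $\log(2+|v|)$. Normalizing by the first half of the sample keeps both terms bounded at the optimal rate.

## 3. The size of the region

Let $\rho_1,\dots,\rho_p$ be the roots of $z^p-\phi_{10}z^{p-1}-\cdots-\phi_{p0}$, so that a stable root has modulus less than one. Fix $K\ge2$. In the next three assumptions, everything except $p$ and $K$ may depend on $n$.

**Assumption 3.1.** $\max_j|\rho_j|\le1+K/n$.

**Assumption 3.2.** $P(0<\pm\varepsilon_t<x\mid\mathcal F_{t-1})\ge x/K$ for both signs, all $t$ and all $x\in(0,1]$.

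**Assumption 3.3.** There are a number $\bar y$ and a positive nondecreasing sequence $\{a_k\}$ with $a_{2k}\le Ka_k$ such that $|y_j-\bar y|\le Ka_n$ for $j\le0$. Moreover, with
$$
e_t=(y_t-\bar y)-\sum_{i=1}^p\phi_{i0}(y_{t-i}-\bar y),\qquad e_{tk}=e_tI(|e_t|\le a_k),
$$
the following hold for all $1\le t\le n$ and $k\ge K$:

(i) $P(|e_t|>a_k\mid\mathcal F_{t-1})\le K/k$;

(ii) $a_k^2/(Kk)\le E(e_{tk}^2\mid\mathcal F_{t-1})\le Ka_k^2/k$;

(iii) $|E(e_{tk}\mid\mathcal F_{t-1})|\le Ka_k/k$. If $\max_j|\rho_j|\le1-1/K$, the weaker bound $Ka_k/k^{1/2+1/K}$ suffices.

These assumptions deserve comment. Assumption 3.1 allows repeated, complex and coalescing roots on or near the unit circle. The variable $e_t$ differs from $\varepsilon_t$ by a constant. Assumption 3.3 is a conditional form of Feller's stochastic compactness condition, with norming constants $a_k$. At a root equal to one it excludes a fixed drift.

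For example, let $\mu_0=\bar y(1-\sum_i\phi_{i0})$, let the initial values be within a constant of $\bar y$, and let $\varepsilon_t=\sigma_t\eta_t$. Here $\sigma_t$ is any predictable process bounded away from zero and infinity. The $\eta_t$ are i.i.d., independent of the past, with median zero and a density bounded below near zero. Assumptions 3.2–3.3 then hold for some $K$ in each of the following cases.

- $\eta_t$ has mean zero and finite variance. Then $a_k=k^{1/2}$.
- $\eta_t$ is symmetric and in the domain of attraction of a stable law of index $\kappa\in(0,2]$. Then $a_k$ varies regularly with index $1/\kappa$.
- $\eta_t$ is in such a domain with $\kappa<2$, is possibly asymmetric, and the roots are fixed and stable.

Let $\psi_j$ be the coefficients of the power series $(1-\sum_i\phi_{i0}z^i)^{-1}$, with $\psi_j=0$ for $j<0$. Define
$$
A_l=(0,\psi_{l-1},\dots,\psi_{l-p})',\qquad \bar x=(1,\bar y,\dots,\bar y)',
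$$
$$
\Gamma_n=n\bar x\bar x'+a_n^2\sum_{l=1}^nA_lA_l',\qquad \|\delta\|_n=(\delta'\Gamma_n\delta)^{1/2}. \tag{3.1}
$$
The vectors $A_1,\dots,A_p$ form a triangular system, so $\Gamma_n$ is positive definite for $n\ge p$. Our main result is as follows.

**Theorem 3.1.** *For all $\alpha,\beta\in(0,1)$ there are $R$ and $n_0$, depending only on $(p,K,\alpha,\beta)$, such that under Assumptions 2.1 and 3.1–3.3,*
$$
P\Big\{\sup_{\theta\in\mathcal C_n(\alpha)}\|\theta-\theta_0\|_n\le R\Big\}\ge1-\beta\qquad\text{for all }n\ge n_0.
$$

On this event, the projection $\gamma'\mathcal C_n(\alpha)$ has diameter at most $2R(\gamma'\Gamma_n^{-1}\gamma)^{1/2}$ for every $\gamma\in\mathbb R^d$. The matching lower bound holds at each individual process.

**Theorem 3.2.** *Let $\mathcal D_n$ be any exact region of level $1-\alpha$. Suppose Assumption 2.1 holds and the errors have conditional densities.*

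*(i) Fix $\theta\in\mathbb R^d$ and put $\Delta_t=E[s_t(\theta)\mid\mathcal F_{t-1}]$. For every $\epsilon\in(0,1/2]$,*
$$
P(\theta\in\mathcal D_n)\ge1-\alpha-\epsilon-P\Big(\sum_{t\le n}\Delta_t^2>\epsilon^2\Big).
$$

*(ii) Suppose also that Assumptions 3.1 and 3.3 hold, the conditional densities are at most $K$, and $n\ge p$. For every $\beta\in(0,1)$ there is $c=c(p,K,\beta)>0$ such that, for every $\gamma\ne0$,*
$$
P\{\operatorname{diam}(\gamma'\mathcal D_n)\ge c(\gamma'\Gamma_n^{-1}\gamma)^{1/2}\}\ge1-2\alpha-\beta .
$$

**Remark 2.** For the slope of an AR(1) model, the optimal order is $a_n^{-1}(\sum_{l=0}^{n-1}\phi_{10}^{2l})^{-1/2}$. It takes the following values.

| | $a_n=n^{1/2}$ | $a_n=n^{1/\kappa}$, $\kappa<2$ |
|---|---|---|
| Fixed stable root | $n^{-1/2}$ | $n^{-1/\kappa}$ |
| Root $1-n^{-r}$, $0<r<1$ | $n^{-(1+r)/2}$ | $n^{-1/\kappa-r/2}$ |
| Root $1+O(1/n)$ | $n^{-1}$ | $n^{-1/\kappa-1/2}$ |

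The region attains all of them without an estimate of $\kappa$ or a pretest for a unit root.

Assumptions 3.2–3.3 exclude unbounded conditional volatility. We therefore also consider a version of the setting of Zhu (2018), with ergodicity in place of mixing.

**Assumption 3.4.** The parameter and initial values are fixed, $\max_j|\rho_j|<1$, and $\varepsilon_t=g_tu_t$ with $g_t=g(t/n)$, where:

(i) $g$ is bounded away from zero and infinity on $[0,1]$, has finitely many discontinuities, and is continuous at $0$;

(ii) $\{u_t\}_{t\in\mathbb Z}$ is stationary and ergodic, $E\log^+|u_t|<\infty$, and $\mathcal F_t=\sigma(u_s:s\le t)$;

(iii) the conditional density $f_t$ of $u_t$ given $\mathcal F_{t-1}$ is bounded by a constant and is almost surely continuous and positive at $0$.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 3.4 hold. Then $\sup_{\theta\in\mathcal C_n(\alpha)}|\theta-\theta_0|=O_p(n^{-1/2})$.*

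**Remark 3.** This rate can be optimal even when the variance is infinite. Let $u_t=\sigma_t\eta_t$ be a GARCH process with a bounded innovation density and $\sigma_t^2=c_0+c_1u_{t-1}^2+c_2\sigma_{t-1}^2$, where $c_0,c_1>0$ and $c_2>\max_j|\rho_j|^2$. The Cauchy–Schwarz inequality gives $|x_t|\le C\sigma_t$, so $|\Delta_t|\le C|\theta-\theta_0|$. Theorem 3.2(i) then excludes any faster rate. The same region is thus rate-optimal in this GARCH case and in the i.i.d. heavy-tailed case, although the two rates differ.

## 4. The interval for the slopes

Projecting $\mathcal C_n(\alpha)$ gives the right order but need not give the right constant. The LAD score has the right constant, but its finite-sample law is unknown because future regressors depend on past signs. We remove this dependence by fixing the magnitudes of the instruments in advance and letting the data choose the order in which they are used.

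Let $\gamma\ne0$ have first coordinate zero, so that $\gamma'\theta_0$ is a combination of the slopes. Fix $\alpha'\in(0,\alpha)$, and put $k=\lceil n^{2/3}\rceil$ and $N=n-k$. The procedure is as follows.

1. Compute a LADE $\tilde\theta$ from the observations $t\le k$. With $\iota_j$ the $j$th unit vector, let $\hat D$ have $j$th column
$$
\frac1{2\sqrt k}\sum_{t\le k}x_t\{s_t(\tilde\theta)-s_t(\tilde\theta+k^{-1/2}\iota_j)\}.
$$
Put $\hat\omega=\hat D^{-1}\gamma$, or $\hat\omega=0$ if $\hat D$ is singular.

2. For $t>k$, let $\hat y_t$ and $\hat g_t$ be the mean and standard deviation of $y_{t-k},\dots,y_{t-1}$. Form $\check x_t$ from $x_t$ by replacing each $y_{t-j}$ with
$$
\hat y_{k+1}+\hat g_{k+1}(y_{t-j}-\hat y_t)/\hat g_t .
$$
The desired instrument is $\hat z_t=\hat\omega'\check x_t$. Set $\hat z_t=0$ if $\hat g_t=0$.

3. Form a list $q_1,\dots,q_N$ by repeating $|\hat\omega'x_1|,\dots,|\hat\omega'x_k|$ cyclically. At each $t=k+1,\dots,n$, remove the unused entry nearest to $|\hat z_t|$, breaking ties by index. Let $z_t$ be this entry with the sign of $\hat z_t$, taken as positive if $\hat z_t=0$.

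4. Put $T(\theta)=\sum_{t>k}z_ts_t(\theta)$, where a zero value of $s_t(\theta)$ is replaced by an independent fair sign drawn once for time $t$. Let $\hat q$ be the $(1-\alpha')$ quantile of $|\sum_iq_i\epsilon_i|$, where the list is held fixed and the $\epsilon_i$ are independent fair signs.

The interval is
$$
\mathcal I_n=\text{convex hull of }\{\gamma'\theta:\ \theta\in\mathcal C_n(\alpha-\alpha'),\ |T(\theta)|\le\hat q\}. \tag{4.1}
$$

**Theorem 4.1.** *Suppose Assumption 2.1 holds. Given $\mathcal F_k$, $T(\theta_0)$ has exactly the law of $\sum_iq_i\epsilon_i$. Consequently, $P(\gamma'\theta_0\in\mathcal I_n)\ge1-\alpha$ for every $n$.*

The argument is related to the representation of a Markov chain by independent arrays in Billingsley (1961). By construction, $\mathcal I_n$ also inherits the rates in Theorems 3.1 and 3.3.

Under Assumption 3.4, put $U_t=\sum_{l\ge1}A_lu_{t-l}$. When $Eu_t^2<\infty$, let $z_t^0$ be the unique affine function of $U_t$ satisfying
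$$
E[f_t(0)z_t^0]=0,\qquad E[f_t(0)z_t^0U_t]=\gamma. \tag{4.2}
$$
Write $\sigma^2=E(z_t^0)^2/4$ and $\mathfrak z=\Phi^{-1}(1-\alpha'/2)$, where $\Phi$ is the standard normal distribution function.

**Theorem 4.2.** *Suppose Assumptions 2.1 and 3.4 hold and $Eu_t^2<\infty$. Then*
$$
\sup_{b\in\mathcal I_n}\sqrt n\,|b-B_n|\le\mathfrak z\sigma+o_p(1),\qquad B_n=\gamma'\theta_0+\frac1{2n}\sum_{t=1}^nz_t^0\operatorname{sgn}(\varepsilon_t),
$$
*and $\sqrt n(B_n-\gamma'\theta_0)\to_dN(0,\sigma^2)$.*

**Remark 4.** The variance $\sigma^2$ does not depend on $g$. It is the asymptotic variance of the LADE of $\gamma'\theta_0$ when $g$ is constant.

Suppose that $E[f_t(0)U_t]=0$, as for symmetric GARCH errors or i.i.d. errors with mean zero. The ALADE then has Hessian matrix
$$
\Sigma_2=Ef_t(0)\,\bar x\bar x'\int_0^1g^{-2}+E[f_t(0)U_tU_t'],
$$
with $\bar y=\mu_0/(1-\sum_i\phi_{i0})$. Hence $\gamma'\Sigma_2^{-1}\bar x=0$ and $\gamma'\Sigma_2^{-1}U_t=z_t^0$, so $B_n$ is the linear expansion of the ALADE obtained by Zhu (2018). With $\alpha=0.05$ and $\alpha'=0.049$, the exact interval is asymptotically less than $0.5\%$ longer than the ALADE Wald interval. The excess tends to zero as $\alpha'\uparrow\alpha$.

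For the slopes, the scale function cancels and information accumulates at a constant rate. For a location parameter, the total information depends on future volatility, and this changes the conclusion.

Let $p=0$, and let $u_t$ be i.i.d. with median zero and a bounded density $f$ that is continuous and positive at $0$. Up to $o_p(n^{-1/2})$, the ALADE Wald interval of level $1-\alpha'$ is
$$
\mathcal W_n=\mu_0+\frac{\sum_tg_t^{-1}\operatorname{sgn}(u_t)\pm\mathfrak z(\sum_tg_t^{-2})^{1/2}}{2f(0)\sum_tg_t^{-2}}.
$$

**Theorem 4.3.** *For every $\alpha\in(0,1)$ there is $\alpha'<\alpha$ with the following property. No sequence of exact level-$(1-\alpha)$ intervals for $\mu_0$ is contained in an $o_p(n^{-1/2})$ enlargement of $\mathcal W_n$ both for $g\equiv1$ and for $g(r)=1+I(r>1/2)$.*

## 5. Concluding remarks

The conditional median restriction alone supports finite-sample inference in the AR model. Under the conditions of Section 3, this inference attains the optimal order whatever the persistence and tail index. Under those of Section 4, it comes arbitrarily close to the Wald length for the slopes.

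The results on size have limits that the coverage results do not share. They do not cover fixed explosive roots, unit roots with drift, or unit roots combined with unbounded conditional volatility. The constants in Theorem 3.1 are not optimized, and we have not studied computation or small-sample length.

## Appendix A. Proofs of theorems

**Proof of Theorem 2.1.** For $t>m$, $\xi_t$ is $\mathcal F_{t-1}$-measurable. By (1.2), the product in (2.1) at $\theta_0$ is the final value of a nonnegative martingale with mean one. Tonelli's theorem and Markov's inequality give the result. $\square$

**Proof of Theorem 2.2.** Let $\mathcal E^{\lambda'}(\theta)$ be the inner integral in (2.1) at the value $\lambda'$. Let $\bar\chi_t(v)$ be the average of $\chi(\tilde v'\xi_t)$ over $\tilde v$ in the unit ball centered at $v$. Since $\chi$ is odd and nondecreasing, $\bar\chi_t(v)$ is an odd nondecreasing function of $v'\xi_t$.

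Restrict the integral to this ball. Apply Jensen's inequality and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For all $\theta$ and $v$, this gives
$$
\log\mathcal E^{\lambda'}(\theta)\ge\lambda'\sum_{t>m}\bar\chi_t(v)s_t(\theta)-2\lambda'^2\{J(v)+\Lambda\}-C_d\log(2+|v|). \tag{A.1}
$$

Outside an event of probability $\beta$, $\mathcal E^\lambda(\theta_0)<1/\beta$. If $\theta\in\mathcal C_n(\alpha)$, then $\mathcal E^{\lambda'}(\theta)<1/(\alpha\lambda)$ for some $\lambda'\in[\lambda,2\lambda]$. Use (A.1) at $(\theta_0,-v,\lambda)$ and at $(\theta,v,\lambda')$, divide by $\lambda$ and $\lambda'$ respectively, and add:
$$
\sum_{t>m}\bar\chi_t(v)\{s_t(\theta)-s_t(\theta_0)\}\le6\lambda\{J(v)+\Lambda\}+\frac{C_d}\lambda\log\frac{2+|v|}{\alpha\beta\lambda}. \tag{A.2}
$$
For $v$ as in the theorem, $s_t(\theta)=\operatorname{sgn}(\varepsilon_t/w_t+v'\xi_t/\varsigma)$. Each term on the left is therefore nonnegative. It equals $2|\bar\chi_t(v)|$ when $0<-\operatorname{sgn}(v'\xi_t)\varepsilon_t<w_t|v'\xi_t|$.

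For $\bar v\in d^{-1/2}\mathbb Z^d$, define
$$
c_t=\chi\{(|\bar v'\xi_t|-2|\xi_t|)_+\},\qquad V(\bar v)=\sum_{t>m}c_tI\{0<-\operatorname{sgn}(\bar v'\xi_t)\varepsilon_t<w_tc_t\}.
$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning shows that $\exp\{\frac12\sum_tc_tF_t(c_t)-V(\bar v)\}$ has mean at most one. Take a union bound with weights proportional to $(2+|\bar v|)^{-d-1}$. Outside an event of probability $\beta$,
$$
2V(\bar v)\ge\sum_{t>m}c_tF_t(c_t)-C_d\log\{(2+|\bar v|)/\beta\}\quad\text{for all }\bar v. \tag{A.3}
$$

Choose $\bar v$ with $|\bar v-v|\le1$. If $c_t>0$, every point within distance $2$ of $\bar v$ has an inner product with $\xi_t$ of the same sign and of modulus at least $c_t$. So the left side of (A.2) is at least $2V(\bar v)$. Finally, $c_t\ge b_t(v)$, and (2.3) follows from (A.2)–(A.3). $\square$

Four propositions are needed for Theorem 3.1. They all assume Assumptions 3.1 and 3.3 and $n\ge p$. Unless stated otherwise, their constants depend only on $(p,K)$. For $\delta\in\mathbb R^d$, write
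$$
h_l=\delta'A_l,\qquad H(\ell)=\sum_{l=1}^\ell h_l^2,
$$
so that $\|\delta\|_n^2=n(\delta'\bar x)^2+a_n^2H(n)$.

**Proposition A.1.** *(i) If $p\le\ell\le L\le2n$, then $H(L)\le C(L/\ell)^{2p-1}H(\ell)$.*

*(ii) Let $p\le\ell\le k$, and let the numbers $\nu_s$ be bounded in modulus by twice the bound in Assumption 3.3(iii). Then the vector $(\sum_{j<s<t}h_{t-s}\nu_s)_{j<t\le j+\ell}$ has norm at most $C(\ell/k)^{1/2+1/K}a_kH(\ell)^{1/2}$.*

*Proof.* (i) Let $\mathsf F$ be the companion matrix. The last $p$ coordinates of $A_l$ form the first column of $\mathsf F^{l-1}$. Put $q=\lfloor\ell/p\rfloor$.

For $jq\le2n$, reduce $z^j$ modulo $\prod_i(z-\rho_i^q)$ by Newton's interpolation formula. A divided difference of $z^j$ of order $r<p$ is a sum of $\binom jr$ monomials in the nodes $\rho_i^q$, each of modulus at most $e^{2K}$. This remains true for repeated nodes. The remainder therefore has coefficients bounded by $C(1+j)^{p-1}$. The Cayley–Hamilton theorem for $\mathsf F^q$ gives
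$$
h_{i+jq}^2\le C(1+j)^{2p-2}\sum_{r=0}^{p-1}h_{i+rq}^2 .
$$
Sum over $1\le i\le q$ and $0\le j\le L/q$.

(ii) The norm is at most $\ell^{1/2}\max_s|\nu_s|\sum_{l\le\ell}|h_l|$. Under the first bound in Assumption 3.3(iii), use $\sum_{l\le\ell}|h_l|\le\{\ell H(\ell)\}^{1/2}$ and $K\ge2$. Under the second, the same interpolation with $q=1$ gives $|h_l|\le Cl^{p-1}(1-1/K)^lH(p)^{1/2}$. Hence $\sum_l|h_l|\le CH(\ell)^{1/2}$. $\square$

Define $e_s$ for $1-p\le s\le0$ by the formula in Assumption 3.3, with $y_j=\bar y$ for $j<1-p$. Then $|e_s|\le Ca_n$ for these $s$, and
$$
\delta'x_t=\delta'\bar x+\sum_{s=1-p}^{t-1}h_{t-s}e_s . \tag{A.4}
$$

**Proposition A.2.** *For every $\beta\in(0,1)$ there is $M=M(p,K,\beta)\ge1$ such that the event*
$$
\mathcal A=\Big\{\sum_{t\le n}\{\delta'(x_t-\bar x)\}^2\le Ma_n^2H(n)\ \text{ for all }\delta\Big\}
$$
*has probability at least $1-\beta$. On $\mathcal A$, $\sum_{t\le n}(\delta'x_t)^2\le2M\|\delta\|_n^2$ for all $\delta$.*

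*Proof.* Take $k=\lceil2K/\beta\rceil n$. With probability at least $1-\beta/2$, $e_t=e_{tk}$ for all $1\le t\le n$. Also $a_k\le C_\beta a_n$.

Replace $e_s$ by $e_{sk}$ for $s\ge1$ in (A.4). The resulting vector, indexed by $t\le n$ and with $\delta'\bar x$ removed, has three parts:

- the martingale part has expected squared norm at most $nH(n)Ka_k^2/k$;
-  the conditional means contribute norm at most $Ca_kH(n)^{1/2}$, by Proposition A.1(ii);
- the initial values contribute norm at most $Ca_nH(2n)^{1/2}\le Ca_nH(n)^{1/2}$.

Its expected squared norm is thus at most $C_\beta a_n^2H(n)$. Both sides of the inequality in $\mathcal A$ are quadratic forms in the last $p$ coordinates of $\delta$. Sum over a basis that is orthonormal for $a_n^2H(n)$, and apply Markov's inequality to this trace. $\square$

**Proposition A.3.** *There are $c,c_*\in(0,1)$ such that, for every $\delta$, $j\ge0$ and $\ell\ge2p$ with $j+\ell\le n$,*
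$$
P\Big\{\sum_{j<t\le j+\ell}(\delta'x_t)^2\ge ca_\ell^2H(\ell)\ \Big|\ \mathcal F_j\Big\}\ge c_* .
$$

*Proof.* We may assume $H(\ell)>0$, and we condition on $\mathcal F_j$ throughout. Put $k=L\ell$, where the integer $L\ge2K$ will be chosen large. Let $\tilde P$ have density
$$
\prod_{j<s\le j+\ell}\frac{I(|e_s|\le a_k)}{P(|e_s|\le a_k\mid\mathcal F_{s-1})}\le(1-K/k)^{-\ell}\le2
$$
with respect to $P$. Under $\tilde P$, $|e_s|\le a_k$ in this block, and the conditional means $\nu_s$ satisfy the hypothesis of Proposition A.1(ii). In particular, $\nu_s^2\le4K^2a_k^2k^{-1-2/K}$. For large $L$, the conditional variances therefore lie between $a_k^2/(2Kk)$ and $2Ka_k^2/k$.

Put $B=a_kH(\ell)^{1/2}$. By (A.4), the vector $(\delta'x_t)_{j<t\le j+\ell}$ equals $Y+W+Z$. Here $Y$ is $\mathcal F_j$-measurable, $|Z|\le CL^{-1/2-1/K}B$, and
$$
W=\sum_{j<s\le j+\ell}(e_s-\nu_s)\mathbf h_s,\qquad|\mathbf h_s|^2=H(j+\ell-s),
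$$
with deterministic vectors $\mathbf h_s$. At least $\ell/3$ indices have $j+\ell-s\ge\ell/2$. Proposition A.1(i) then gives $\tilde E|W|^2\ge c_1B^2/L$, where $c_1$ does not depend on $L$.

The increments of $W$ have norm at most $2B$, and their conditional second moments are at most $2KB^2/k$. Iterating the inequality
$$
|w+v|^4\le|w|^4+4|w|^2w'v+8|w|^2|v|^2+3|v|^4
$$
gives $\tilde E|W|^4\le CB^4$. Since $\tilde E|Y+W|^2=|Y|^2+\tilde E|W|^2$, the Paley–Zygmund inequality yields
$$
\tilde P\{|Y+W|^2\ge c_1B^2/(2L)\}\ge c/L^2 .
$$
Fix $L$ so large that $|Z|^2\le c_1B^2/(8L)$. The result follows from $a_k\ge a_\ell$ and $P\ge\tilde P/2$. $\square$

**Proposition A.4.** *There is $C_1\ge1$ with the following property. Fix $\beta$ and the corresponding $M$ and $\mathcal A$. Let $N\ge N_0(p,K,\beta)$ be an integer and $n\ge8pN$. Let $\mathcal T$ be either half of the sample. Then on $\mathcal A$, outside an event of probability $\beta$,*
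$$
J_{\mathcal T}(\delta):=\sum_{t\in\mathcal T}\chi(\delta'x_t)^2\ge c_*N/4\qquad\text{whenever }\|\delta\|_n=N^{C_1}.
$$

*Proof.* Choose $N$ disjoint blocks in $\mathcal T$ of length $\ell=\lfloor m/N\rfloor$. By Proposition A.1(i) and $a_{2k}\le Ka_k$, there is $C_1\ge1$ such that, for all $N\ge2$,
$$
ca_\ell^2H(\ell)\ge N^{-C_1}a_n^2H(n).
$$
Put $R=N^{C_1}$ and fix $\delta$ with $\|\delta\|_n=R$.

Suppose first that $a_n^2H(n)\le R^2/(100M)$. Then $|\delta'\bar x|\ge0.99R/\sqrt n$. On $\mathcal A$, at most $n/25$ indices have $|\delta'(x_t-\bar x)|>R/(2\sqrt n)$. Hence, for $N\ge15$,
$$
J_{\mathcal T}(\delta)\ge(n/3)\min\{1,R^2/(5n)\}\ge N .
$$

Suppose next that $a_n^2H(n)>R^2/(100M)$, and take $N\ge100M$. By Proposition A.3, each block has $\sum(\delta'x_t)^2\ge1$ with conditional probability at least $c_*$. Such a block contributes at least one to $J_{\mathcal T}(\delta)$. The binomial Chernoff bound gives
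$$
P\{J_{\mathcal T}(\delta)<c_*N/2\}\le e^{-c_*N/8}.
$$

Apply these two cases to a $1$-net of the sphere $\|\delta\|_n=R$ with at most $(3R)^d$ points. This number is polynomial in $N$, so the total failure probability is at most $\beta$ for large $N$. On $\mathcal A$, $J_{\mathcal T}^{1/2}$ is $(2M)^{1/2}$-Lipschitz for $\|\cdot\|_n$. Thus $J_{\mathcal T}^{1/2}\ge(c_*N/2)^{1/2}-(2M)^{1/2}$ on the whole sphere, which suffices for large $N$. $\square$

**Proof of Theorem 3.1.** Use $w_t=1$, and apply Theorem 2.2 and the propositions with $\beta/5$ in place of $\beta$. Proposition A.2, and Proposition A.4 for the first half with $N=N_0$, give
$$
M_1^{-1}\Gamma_n\preceq G\preceq2M\Gamma_n,\qquad\Lambda\le2dMM_1,
$$
where $M_1$ depends only on $(p,K,\beta)$.

Apply Proposition A.4 to the second half with a larger $N$, and put $R=N^{C_1}$. Suppose some $\theta\in\mathcal C_n(\alpha)$ has $\|\theta-\theta_0\|_n>R$. Choose $\delta=\varsigma(\theta_0-\theta)$ with $\|\delta\|_n=R$, and put $v=G^{1/2}\delta$. Then $J(v)\ge c_*N/4$ and $|v|\le(2M)^{1/2}N^{C_1}$.

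Take $\lambda=1/(24K)$ in (2.3). By Assumption 3.2 and (2.4),
$$
c_*N/4\le J(v)\le C\Big\{2dMM_1+\log\frac{2+(2M)^{1/2}N^{C_1}}{\alpha\beta}\Big\}.
$$
This is false for a sufficiently large $N$ depending only on $(p,K,\alpha,\beta)$. The exceptional events have total probability at most $\beta$, and we may take $n_0=8pN$. $\square$

**Proof of Theorem 3.2.** (i) Let $\tau$ be the first $t$ with $\sum_{s\le t}\Delta_s^2>\epsilon^2$, and let $\tau=n+1$ if there is none. The event $\{t<\tau\}$ belongs to $\mathcal F_{t-1}$. Put
$$
L=\prod_{t<\tau}\{1+\Delta_ts_t(\theta)\},\qquad dQ=L^{-1}dP .
$$
Since $P\{s_t(\theta)=\pm1\mid\mathcal F_{t-1}\}=(1\pm\Delta_t)/2$, $Q$ is a probability measure under which $s_t(\theta)$ is conditionally fair before $\tau$.

Successive conditioning shows that $L^2/\prod_{t<\tau}(1+\Delta_t^2)$ has $Q$-mean one. Hence $E_QL^2\le e^{\epsilon^2}$, and the total variation distance between $P$ and $Q$ is at most $\frac12(e^{\epsilon^2}-1)^{1/2}\le\epsilon$.

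Define a new series that agrees with $y_t$ before $\tau$ and afterwards follows (1.1) with parameter $\theta$ and independent normal errors. Under $Q$ it satisfies Assumption 2.1 with parameter $\theta$. Its region therefore contains $\theta$ with $Q$-probability at least $1-\alpha$, and with $P$-probability at least $1-\alpha-\epsilon$. The two series coincide unless $\tau\le n$.

(ii) Take $\theta=\theta_0+c\,\Gamma_n^{-1}\gamma/(\gamma'\Gamma_n^{-1}\gamma)^{1/2}$. We have $|\Delta_t|\le2K|(\theta-\theta_0)'x_t|$. By Proposition A.2, $\sum_t\Delta_t^2\le8K^2Mc^2$ with probability at least $1-\beta/2$. Apply (i) with $\epsilon=\beta/2$ and $c$ small. Then $\mathcal D_n$ contains both $\theta$ and $\theta_0$ with probability at least $1-2\alpha-\beta$. $\square$

Under Assumption 3.4, take $\bar y=\mu_0/(1-\sum_i\phi_{i0})$ and define the stationary regressor $x_t(r)=\bar x+g(r)U_t$. Its last $p$ coordinates have a joint density. Call a subset of $[0,1]$ *regular* if it is compact and contains no discontinuity of $g$.

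**Proposition A.5.** *Suppose Assumption 3.4 holds.*

*(i) As $t,n\to\infty$, $x_t-x_t(t/n)\to_p0$, uniformly for $t/n$ in a regular set.*

*(ii) Let $\zeta_t$ be a bounded stationary function of the process $\{u_t\}$, and let $\varphi$ be bounded and continuous. For $0\le r_1<r_2\le1$,*
$$
\frac1n\sum_{nr_1<t\le nr_2}\zeta_t\varphi(g_t,x_t)\to_p\int_{r_1}^{r_2}E[\zeta_t\varphi\{g(r),x_t(r)\}]\,dr .
$$
*If $k\to\infty$ and $k/n\to0$, the average over $t\le k$ converges to the integrand at $r=0$.*

*(iii) If $Eu_t^2<\infty$, then $\{|x_t|^2\}$ is uniformly integrable, (i) holds in $L^2$, and (ii) holds for $\varphi$ of at most quadratic growth.*

*Proof.* The vectors $A_l$ decay geometrically. For some $\varrho<1$ and all $t>L$,
$$
|x_t-x_t(t/n)|\le\max_{l\le L}|g_{t-l}-g_t|\sum_{l\le L}|A_l||u_{t-l}|+C\sum_{l>L}|A_l||u_{t-l}|+C\varrho^t .
$$
The series converges almost surely because of the logarithmic moment. Let $t,n\to\infty$ and then $L\to\infty$ to obtain (i).

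For (ii), discard small neighborhoods of the discontinuities and divide the rest into short intervals. Freeze $g$ on each interval and apply the ergodic theorem. The average over $t\le k$ needs only the value $g(0)$.

For (iii), use $|x_t|\le C(1+\sum_l|A_l||u_{t-l}|)$. The right side is stationary and square integrable. $\square$

**Proof of Theorem 3.3.** Use $w_t=|x_t|\ge1$. Let $\zeta_t$ be the indicator that $P(0<\pm u_t<x/\sup g\mid\mathcal F_{t-1})\ge x/K$ for both signs and all $x\in(0,1]$. Choose $K\ge1$ with $E\zeta_t>0$. Then $F_t(x)\ge\zeta_tx/K$ on $(0,1]$.

By Proposition A.5, there is $c\in(0,1)$ such that, with probability tending to one,
$$
cnI_d\preceq G\preceq nI_d,\qquad\sum_{t>m}\zeta_tw_t^{-2}x_tx_t'\succeq cnI_d .
$$
On this event $\Lambda\le1/c$. If $|v|=R$ and $n\ge R^2/c$, no clipping occurs, so $J(v)\le R^2/c$ and $\sum_{t>m}\zeta_t(v'\xi_t)^2\ge cR^2$.

By (2.4), the left side of (2.3) is at least $(cR^2/2-9/c)/K$. With $\lambda=c^2/(24K)$, the right side is at most $cR^2/(4K)+O(\log R)$. These bounds conflict for large fixed $R$. Thus $|G^{1/2}(\theta-\theta_0)|\le R$ throughout $\mathcal C_n(\alpha)$ with probability at least $1-2\beta-o(1)$. $\square$

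**Proof of Theorem 4.1.** Adjoin the auxiliary signs to the filtration. After the replacement in Step 4, $s_t(\theta_0)$ is a fair sign given the past. Let $i(t)$ be the index removed at time $t$, and let $\epsilon_{i(t)}$ be the product of $s_t(\theta_0)$ and the sign given to $z_t$. Then $T(\theta_0)=\sum_iq_i\epsilon_i$.

Both $i(t)$ and the sign given to $z_t$ are predictable, and every index is used exactly once. For fixed $\epsilon^*\in\{-1,1\}^N$, the event $\{\epsilon=\epsilon^*\}$ is therefore the intersection over $t>k$ of the events $\{\epsilon_{i(t)}=\epsilon^*_{i(t)}\}$. Each has conditional probability $1/2$, so $P(\epsilon=\epsilon^*\mid\mathcal F_k)=2^{-N}$. The list is $\mathcal F_k$-measurable, which proves the first claim. The second follows from Theorem 2.1 and a union bound. $\square$

Two further propositions are needed for Theorem 4.2.

**Proposition A.6.** *Suppose the conditions of Theorem 4.2 hold. Let $L\le n$ tend to infinity, and let $z_t$ be any predictable array with $L^{-1}\sum_{t\le L}z_t^2=O_p(1)$. Then, uniformly for $v$ in bounded sets,*
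$$
\frac1{\sqrt L}\sum_{t\le L}z_t\{s_t(\theta_0+v/\sqrt L)-s_t(\theta_0)\}=-\frac2L\sum_{t\le L}z_t\frac{f_t(0)}{g_t}x_t'v+o_p(1).
$$
*This remains true if zero signs are replaced by any values in $[-1,1]$.*

*Proof.* Uniform integrability gives $\max_{t\le L}|x_t|/\sqrt L\to_p0$. For fixed $v$, the sum of the conditional variances on the left is at most $CL^{-3/2}\sum_tz_t^2|x_t|=o_p(1)$. The martingale part is therefore $o_p(1)$.

The conditional mean of the difference of signs is $-2\int_0^{v'x_t/(g_t\sqrt L)}f_t(x)\,dx$. Replacing $f_t(x)$ by $f_t(0)$ costs $o_p(1)$ in total. This follows from the Cauchy–Schwarz inequality and
$$
\lim_{h\downarrow0}\ \sup_{n,t}E\Big[|x_t|^2\sup_{|x|\le h}|f_t(x)-f_t(0)|^2\Big]=0 .
$$

For $|v-v_0|\le h$, the left side differs from its value at $v_0$ by at most
$$
2L^{-1/2}\sum_t|z_t|\,I\{|\varepsilon_t-v_0'x_t/\sqrt L|\le h|x_t|/\sqrt L\}.
$$
The martingale part of this sum is again $o_p(1)$. Its compensator is at most $ChL^{-1}\sum_t|z_t||x_t|=hO_p(1)$, a bound that does not involve $v_0$. Take a finite $h$-net and let $h\downarrow0$. $\square$

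**Proposition A.7.** *Let $\Psi$ be a continuous distribution function. Suppose the empirical distribution function of a list of $N$ numbers converges uniformly in probability to $\Psi$, and requests $r_1,\dots,r_N$ satisfy*
$$
\eta_N:=\sup_{j\le N,\,x}\Big|\frac1N\sum_{i\le j}I(r_i\le x)-\frac jN\Psi(x)\Big|\to_p0 .
$$
*Match each request in turn to a nearest unused entry $\tilde r_i$. Then $N^{-1}\sum_i\min(1,|r_i-\tilde r_i|)\to_p0$.*

*Proof.* Let $R_j(x)$ count the entries not exceeding $x$ that remain after $j$ steps, and put
$$
D_j=\max_{i\le j}\sup_x|R_i(x)/N-(1-i/N)\Psi(x)|.
$$
Then $D_0\to_p0$. Fix $\epsilon\in(0,1)$. No unused entry lies strictly between $r_j$ and $\tilde r_j$, so
$$
|\Psi(r_j)-\Psi(\tilde r_j)|\le2D_j/\epsilon\qquad\text{for }j\le(1-\epsilon)N. \tag{A.5}
$$
Hence $I(r_j\le x)$ and $I(\tilde r_j\le x)$ can differ only if $|\Psi(r_j)-\Psi(x)|\le2D_j/\epsilon$. Counting such requests between steps $j_1<j_2\le(1-\epsilon)N$ gives
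$$
D_{j_2}\le D_{j_1}+\frac{4(j_2-j_1)}{\epsilon N}D_{j_2}+6\eta_N .
$$
If $j_2-j_1\le\epsilon N/8$, then $D_{j_2}\le2D_{j_1}+12\eta_N$. A bounded number of iterations shows that $D_{\lfloor(1-\epsilon)N\rfloor}\to_p0$.

For each $h>0$, the continuous function $\min\{\Psi(x+h)-\Psi(x),\Psi(x)-\Psi(x-h)\}$ is positive for $\Psi$-almost every $x$. By (A.5), the fraction of indices $j\le(1-\epsilon)N$ with $|r_j-\tilde r_j|>h$ therefore tends to zero in probability. Let $h,\epsilon\downarrow0$. $\square$

**Proof of Theorem 4.2.** Put $D=g(0)^{-1}E[f_t(0)x_t(0)x_t(0)']$, which is positive definite. By Propositions A.5–A.6, uniformly on bounded sets,
$$
k^{-1/2}\sum_{t\le k}x_ts_t(\theta_0+v/\sqrt k)=k^{-1/2}\sum_{t\le k}x_ts_t(\theta_0)-2Dv+o_p(1).
$$
The first term on the right is $O_p(1)$. Convexity of the LAD objective gives $\sqrt k(\tilde\theta-\theta_0)=O_p(1)$. The same expansion then gives $\hat D\to_pD$, so $\hat\omega\to_p\omega=D^{-1}\gamma$.

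The equation $D\omega=\gamma$ is equivalent to (4.2) for $z_t^0=\omega'x_t(0)$. Since $\gamma'\omega>0$, the last $p$ coordinates of $\omega$ are not all zero. Thus $|z_t^0|$ has a continuous distribution function $\Psi$. By Proposition A.5, the empirical law of the list converges to $\Psi$, and its second moment converges to $4\sigma^2$. Also $\max_iq_i^2/\sum_iq_i^2\le1/\lfloor N/k\rfloor\to0$. Lindeberg's theorem gives
$$
\hat q/\sqrt n\to_p2\mathfrak z\sigma . \tag{A.6}
$$

Let $\nu$ and $\varsigma^2>0$ be the mean and variance of $\sum_j\psi_ju_{t-j}$. By Proposition A.5, stationarity and the mean ergodic theorem,
$$
\hat y_t-\bar y-g_t\nu\to_p0,\qquad\hat g_t-g_t\varsigma\to_p0,
$$
uniformly for $t>k$ with $t/n$ in a regular set. This includes $t=k+1$. Hence $\check x_t-x_t(0)\to_p0$ with the same uniformity, and
$$
N^{-1}\sum_{t>k}\min(1,|\hat z_t-z_t^0|)\to_p0 .
$$
By the ergodic theorem and monotonicity in $j$ and $x$, the requests $|\hat z_t|$ satisfy the hypothesis of Proposition A.7. The last display therefore also holds with $z_t$ in place of $\hat z_t$. The empirical laws of $|z_t|$ and $|z_t^0|$ both converge together with their second moments, so
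$$
N^{-1}\sum_{t>k}(z_t-z_t^0)^2\to_p0 . \tag{A.7}
$$

Both instruments are predictable. Thus (A.7) gives $T(\theta_0)/\sqrt n=2\sqrt n(B_n-\gamma'\theta_0)+o_p(1)$. By (4.2), $E[f_t(0)z_t^0x_t(r)]=g(r)\gamma$ for every $r$. Propositions A.5–A.6 and (A.7) now give, uniformly on bounded sets,
$$
n^{-1/2}T(\theta_0+v/\sqrt n)=2\sqrt n(B_n-\gamma'\theta_0)-2\gamma'v+o_p(1).
$$
By Theorem 3.3, this expansion holds throughout $\mathcal C_n(\alpha-\alpha')$. Together with (A.6), it proves the first assertion. The second is the central limit theorem for stationary ergodic martingale differences. $\square$

**Proof of Theorem 4.3.** For $i=1,2$, let model $i$ have scale $1$ in the first half of the sample and scale $i$ in the second. Let $Z_{1n}$ and $Z_{2n}$ be the standardized sums of $\operatorname{sgn}(u_t)$ over the two halves. They converge to independent standard normal variables $Z_1$ and $Z_2$.

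Suppose the containment holds in both models. Then, for every $h>0$ and up to an event of vanishing probability, the interval misses $\mu_0$ in model $i$ whenever
$$
|Z_{1n}+Z_{2n}/i|>(\mathfrak z+h)(1+i^{-2})^{1/2}.
$$
Put $m_i(z)=P\{|z+Z_2/i|>\mathfrak z(1+i^{-2})^{1/2}\}$. Then $Em_i(Z_1)=\alpha'$, and
$$
m_1(0)=2\Phi(-\sqrt2\,\mathfrak z)>2\Phi(-\sqrt5\,\mathfrak z)=m_2(0).
$$
Fix $\epsilon>0$ such that $m_1>m_2$ on $[-\epsilon,\epsilon]$ when $\alpha'=\alpha$.

Now use the same $u_t$, with scale $1$ in the second half if $|Z_{1n}|\le\epsilon$ and scale $2$ otherwise. This process satisfies Assumption 2.1. On each of the two events, its data coincide with those of the corresponding model. The lower limit of its non-coverage probability is therefore at least
$$
\alpha'+E[\{m_1(Z_1)-m_2(Z_1)\}I(|Z_1|\le\epsilon)].
$$
This expression is continuous in $\alpha'$ and exceeds $\alpha$ at $\alpha'=\alpha$. It therefore exceeds $\alpha$ for some $\alpha'<\alpha$, which contradicts exactness. $\square$
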